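# Optimal Admission Control for Variance-Reduced Learning on Streaming Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edge federated learning on streaming data can train local models with strSAGA, which admits a new sample on every second iteration and is expected to keep up with empirical risk minimization (ERM). We ask which admission rule is best. We measure a rule by its overhead: the number of iterations it spends per sample that ERM needs for the same risk, on smooth strongly convex losses with condition number $\kappa$. The default rule does not converge with a fixed step size, and its overhead is asymptotic to $\kappa/12$ with the best step sizes. We find the exact overhead of every steady admission rate, the best being asymptotic to $\frac{3\sqrt3}{4}\sqrt\kappa$. Over all admission and step-size schedules, the optimum is $(4+o(1))\ln\kappa$ if the stopping time is unknown, and $\ln\ln\kappa+\ln\ln\ln\kappa+1-\ln4+o(1)$ if it is known. No schedule therefore removes the condition number, although a different initialization of the stored gradients does.**

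***Index Terms*—Streaming Data, Variance Reduction, Admission Control, Lower Bounds.**

## I. Introduction

A device that learns from a stream must divide its computation between new samples and old ones. Jin *et al.* [1] build an online controller for edge federated learning around strSAGA [2], a streaming version of DynaSAGA [3]. This method stores one gradient per admitted sample. On every second iteration it admits another sample, with stored gradient zero. The guarantee used by the controller, Inequality (0d) of [1], says that $T$ iterations are about as good as ERM on $T/2$ samples. Jin *et al.* remark that the admission test, Line 5 of their Algorithm 2, could be changed, and that this would alter the constant 2.

We ask: *what is the best admission rule, and what number should replace the 2?* There are three difficulties.

First, admission creates noise. The first draw of a sample meets a stored gradient of zero, so its variance is not reduced. Admitting samples faster lowers the statistical error but makes such draws more frequent.

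Second, one step size must serve all curvatures. Flat directions need large steps to benefit from new samples, while steep directions amplify the noise of those steps.

Third, the rule need not be steady. A device can admit samples in bursts and pause its updates between them, and a lower bound must cover all such schedules.

Earlier work does not settle the question. The guarantees in [2], [3] charge nothing for first draws. The step-size theory of stochastic gradient descent (SGD) [5], [6] involves no reuse of samples.

We first reduce the problem to a deterministic scalar recursion, which bounds the worst-case risk of every schedule from below and is asymptotically exact for regular schedules. We then design schedules for three settings and prove matching lower bounds. Table I gives the results. Along the way, we show that Inequality (0d) fails for a fixed step size, and we give a modification of strSAGA whose overhead does approach 2.

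TABLE I: Smallest Overhead as $\kappa\to\infty$

| Admission rule | Stopping time | Overhead with the best step sizes |
|---|---|---|
| Every second iteration | Unknown | $(1/12+o(1))\,\kappa$ |
| Best steady rate | Unknown | $(3\sqrt3/4+o(1))\sqrt\kappa$ |
| Best of all rules | Unknown | $(4+o(1))\ln\kappa$ |
| Best of all rules | Known | $\ln\ln\kappa+\ln\ln\ln\kappa+1-\ln4+o(1)$ |

## II. Motivation, Modeling, and Formulation

### A. Background and Motivation

On a fixed dataset, SAGA [4] converges with a constant step size because its stored gradients eventually become accurate. On a growing dataset, some stored gradients are always still zero. Under the default rule, a third of all iterations draw such a sample, however long the training lasts (Lemma 1). These iterations are as noisy as SGD steps.

### B. System Settings and Models

**Data and Losses:** A *problem* consists of i.i.d. samples $z_1,z_2,\dots$, losses $f_j(w)=f(w;z_j)$ on some $\mathbb R^d$, and a deterministic initial model $w_0$. Each loss is twice continuously differentiable, with $I\preceq\nabla^2f_j\preceq\kappa I$. The risk $F=Ef_1$ is finite and has minimizer $w^*$. The gradients $\xi_j=\nabla f_j(w^*)$ have a finite fourth moment and covariance $\Sigma\ne0$. We put

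$$H=\nabla^2F(w^*),\qquad \beta=\tfrac12\operatorname{tr}(H^{-1}\Sigma).$$

The classical asymptotic excess risk of ERM on $n$ samples is $\beta/n$ [8]. This fact motivates our benchmark but is not used in the proofs.

Our lower bounds use only the scalar problems $\mathbb Q_\lambda$, $\lambda\in[1,\kappa]$, in which $f(w;z)=\frac\lambda2(w-z)^2$ and $z=\pm1$ with equal probability. There, $F(w)-F(w^*)=\beta w^2$.

**Stream Learning on Device:** Iteration $t$ of strSAGA has three steps:

i) Enlarge the sample set to $\{1,\dots,m_t\}$, giving each new sample $j$ the stored gradient $\delta_j=0$. Let $A=\frac1{m_t}\sum_{j\le m_t}\delta_j$.

ii) Draw $i_t$ uniformly from this set, independently of the data and of earlier draws.

iii) Update the model and the stored gradient:

$$w_t=w_{t-1}-\eta_t\big(\nabla f_{i_t}(w_{t-1})-\delta_{i_t}+A\big),\qquad \delta_{i_t}\leftarrow\nabla f_{i_t}(w_{t-1}).\tag{1}$$

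As in SAGA, $A$ is the current average. (The pseudocode of [1] refreshes it only at admissions.)

**Control Decisions:** A *schedule* consists of integers $1\le m_1\le m_2\le\cdots$ and step sizes $\eta_t\in[0,1/\kappa]$. It may depend on $\kappa$, but not on the data or the draws. The default rule is $m_t=\lceil t/2\rceil$. We assume that the buffer holds enough samples, which is the regime where the constant 2 matters. Arrival constraints only restrict the schedules, so our lower bounds also hold under them.

### C. Problem Formulation

An *anytime policy* is one infinite schedule. A *deadline policy* specifies a schedule for each stopping time $T$. The *overhead* of a policy is

$$\Gamma=\sup_{\text{problems}}\ \limsup_{T\to\infty}\ \frac{E[F(w_T)-F(w^*)]}{\beta/T}.\tag{2}$$

Thus $T$ iterations are worth ERM on $T/\Gamma$ samples. Our goal is to minimize $\Gamma$.

Let $p_t$ be the probability that $i_t$ has not been drawn before. Let $V_t=\sum_{s\le t}p_s$ be the expected number of distinct samples drawn, so that $V_t\le\min\{t,m_t\}$.

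**Lemma 1.** *(a) We have $p_t=1-V_{t-1}/m_t$ and $p_{t+1}\ge(1-1/m_t)p_t$.*

*(b) For $0\le s<t$, we have $p_t\ge(1-V_s/m_t)(1-1/m_t)^{t-1-s}$, with equality if $m_{s+1}=m_t$.*

*(c) If $m_t=\lceil t/\rho\rceil$ with $\rho>0$, then $p_t\to1/(1+\rho)$.*

*Proof.* See Appendix A. □

The next result explains why the step sizes must be controlled too.

**Proposition 1.** *Consider $\mathbb Q_\lambda$ with $w_0=1$ and a fixed step size $\eta>0$. The default rule gives $\liminf_t Ew_t^2\ge(\lambda\eta)^2/3$. Every anytime admission rule gives $\limsup_t\sqrt t\,Ew_t^2>0$.*

*Proof.* See Appendix D. □

The empirical optimality gap on $n$ samples is $\beta(w_T-\bar z_n)^2$, where $\bar z_n$ is their mean. Its expectation is at least $\beta(Ew_T^2/2-1/n)$. For $n=T/2$, Inequality (0d) of [1] bounds this gap by a multiple of the statistical error of ERM, which is $O(n^{-\alpha})$ with $\alpha>1/2$. The inequality therefore fails for a fixed step size, and no anytime admission rule restores it.

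## III. Online Algorithm Design

### A. Problem Reduction

For a curvature $\lambda\in[1,\kappa]$, put $a_t=\lambda\eta_t$ and $q_t=(1-1/m_t)p_t$. Define $\mathcal E_t=\mathcal E_t(\lambda)$ by $\mathcal E_0=1$ and

$$\mathcal E_t=(1-a_t)^2\mathcal E_{t-1}+\frac{1-(1-a_t)^2}{m_t}+a_t^2q_t.\tag{3}$$

For a given $T$, let $\Pi_t=\prod_{t<s\le T}(1-a_s)$ and $b_t=\Pi_t-\Pi_{t-1}=a_t\Pi_t$. Then

$$\mathcal E_T=\Pi_0^2+\sum_{t\le T}\frac{\Pi_t^2-\Pi_{t-1}^2}{m_t}+\sum_{t\le T}b_t^2q_t.\tag{4}$$

The three terms are the initial error, the statistical error, and the noise of first draws. We design schedules to minimize

$$\hat\Gamma=\sup_{\lambda\in[1,\kappa]}\limsup_{T\to\infty}T\mathcal E_T(\lambda).$$

Since $m_t$ is nondecreasing and $1-(1-a_t)^2\ge a_t^2$, we have

$$\mathcal E_T\ge\Pi_s^2/m_s\quad(1\le s\le T),\qquad \mathcal E_t\ge(1-a_t)^2\mathcal E_{t-1}+a_t^2p_t.\tag{5}$$

### B. Control with Steady Admission

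Let $m_t=\lceil t/\rho\rceil$, $p=1/(1+\rho)$, and $K=(1+\kappa)^2/(4\kappa)$. Let $\Gamma_\rho$ be the larger root of

$$(1+\rho)(\Gamma_\rho-\rho)^2=K\,\Gamma_\rho.\tag{6}$$

The *steady schedule* uses $\eta_t=\min\{c/t,1/\kappa\}$ with $c=2(\Gamma_\rho-\rho)/(p(1+\kappa))$. This choice equalizes the errors at curvatures $1$ and $\kappa$.

### C. Control with an Unknown Stopping Time

For the next two schedules, let $\kappa\ge10$ and $J=\ln\kappa$. Put $\ell=\lceil\ln(\kappa J^2)\rceil$. The *doubling schedule* runs stages $k=0,1,2,\dots$, each with three parts:

1. Enlarge the sample set to $2^k$ samples.
2. Run $\ell2^k$ iterations with step size $0$.
3. Run $2^k$ iterations with step size $\min\{J2^{-k},1/\kappa\}$.

The second part fills in the stored gradients while the model stands still. The third part moves the model once first draws have become rare.

### D. Control with a Known Stopping Time

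Let $r>0$ solve $4(e^r-e^{r/2})/r=\ln(1+\kappa J^2)$, and define

$$u(s)=\begin{cases}J-\ln(2s),&0<s\le\frac12,\\[2pt] \dfrac{\exp\{4(e^r-e^{rs})/r\}-1}{\kappa J},&\frac12<s\le1.\end{cases}\tag{7}$$

This function is continuous, with $u(1)=0$. The *deadline schedule* admits $\lceil T/r\rceil$ samples at the start and no more. It uses $\eta_t=\min\{-u'(t/T)/T,\,1/\kappa\}$, where $u'$ is the left derivative. In the second half, the step sizes fall faster as first draws become rarer.

## IV. Theoretical Analysis

We first justify the reduction and then state the three optimality theorems.

**Lemma 2.** *On $\mathbb Q_\lambda$ with $w_0\ne0$, every schedule satisfies $\mathcal E_T(\lambda)\le(1+w_0^{-2})Ew_T^2$. Hence every policy has $\Gamma\ge\hat\Gamma$.*

*Proof.* See Appendix B. □

Call a policy *regular* if there are constants $C$ and $\gamma>1/2$, independent of $T$, such that for all $1\le s\le t$,

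$$\eta_t\le C/t,\qquad m_t\ge t/C,\qquad \sum_{s<k\le t}\eta_k\ge\gamma\ln(t/s)-C.$$

**Lemma 3.** *Every regular policy has $\Gamma=\hat\Gamma$.*

*Proof.* See Appendix C. □

**Theorem 1.** *For every $\kappa\ge1$ and $\rho>0$, the smallest overhead of an anytime policy with $m_t=\lceil t/\rho\rceil$ is exactly $\Gamma_\rho$. The steady schedule attains it. As $\kappa\to\infty$,*

$$\Gamma_2\sim\kappa/12,\qquad \min_\rho\Gamma_\rho\sim\tfrac{3\sqrt3}{4}\sqrt\kappa,$$

*and the minimum is attained at $\rho\sim\sqrt{3\kappa}/4$.*

*Proof.* See Appendix E, using Lemmas 1 to 3. □

A device that admits each sample on arrival thus stays within a constant factor of ERM only if it runs $\Omega(\sqrt\kappa)$ iterations per sample. The lower-bound proof also covers SGD on fresh samples, as the case $\rho=0$, $p=1$. It shows that anytime SGD has overhead at least $K>\kappa/4$.

**Theorem 2.** *As $\kappa\to\infty$, the infimum of the overhead over all anytime policies is $(4+o(1))\ln\kappa$. The doubling schedule achieves this.*

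*Proof.* See Appendix F, using Lemmas 1 to 3. □

**Theorem 3.** *As $\kappa\to\infty$, the infimum of the overhead over all deadline policies is*

$$\ln\ln\kappa+\ln\ln\ln\kappa+1-\ln4+o(1).$$

*The deadline schedule achieves this.*

*Proof.* See Appendix G, using Lemmas 1 to 3. □

Finally, the dependence on $\kappa$ comes from the zero initialization. Modify strSAGA so that iteration $2k-1$ admits sample $k$, stores its gradient at the current model, and leaves the model unchanged. Iteration $2k$ performs (1) with step size $\min\{c/k,1/\kappa\}$. Every iteration still evaluates one gradient.

**Proposition 2.** *For every $\kappa$ and $c>1/2$, this modification has overhead at most $4c/(2c-1)$, which tends to $2$ as $c\to\infty$.*

*Proof.* See Appendix H. □

## V. Numerical Illustration

Table II evaluates Equation (6) and the upper bounds (12) and (15) of the Appendix. These are values of formulas, not measurements. We do not claim that the last two schedules are optimal at these values of $\kappa$, and only the last one uses the stopping time.

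TABLE II: Overheads at Three Condition Numbers

| Schedule | $\kappa=10^2$ | $\kappa=10^4$ | $\kappa=10^6$ |
|---|---|---|---|
| Steady, $\rho=2$ | 12.2 | 837.5 | 83337.5 |
| Steady, best $\rho$ | 11.6 | 128.4 | 1297.5 |
| Doubling | $\le44$ | $\le67$ | $\le91$ |
| Deadline | $\le3.5$ | $\le3.9$ | $\le4.2$ |

## VI. Related Works

Two lines of research are closest to ours.

**Learning on Growing Sample Sets:** DynaSAGA [3] introduced admission on every second iteration. strSAGA [2] adapted it to streams, and Jin *et al.* [1] used it for federated learning. Mokhtari and Ribeiro [11] grow the sample set geometrically. Continual finite-sum minimization [12] counts the gradients needed to solve every prefix of a stream.

These works do not determine the best schedule for the update (1). Our lower bounds show that none makes its risk comparable to that of ERM uniformly in $\kappa$.

**Step Sizes and Statistical Efficiency:** For the last iterate of SGD on least squares, Ge *et al.* [5] prove that anytime step sizes lose a factor $\Omega(\kappa/\log\kappa)$, while geometric decay toward a known deadline loses only a logarithmic factor. Pan *et al.* [6] adapt the decay to the Hessian spectrum. Iterate averaging [7] and other variance-reduced methods [8]–[10] avoid a condition-number factor in the leading term by using different outputs or updates.

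Our results quantify what reusing samples adds to step-size tuning: the overhead falls to order $\ln\kappa$ without a deadline and $\ln\ln\kappa$ with one. We borrow several ideas. Linearization around the optimum is standard [7], and the deadline schedule adapts the decay of [5]. Doubling and its optimal factor 4 are known from contract algorithms [13], [14]. The new part of Theorem 2 is that every efficient schedule must behave like such an algorithm.

## VII. Conclusion

The admission rule of strSAGA determines how its cost grows with the condition number. We found the exact overhead of every steady rule and the sharp asymptotic overhead of the best rule, with and without a deadline. The results concern the last iterate under schedules fixed in advance, with $T\to\infty$ taken before $\kappa\to\infty$. Finite-horizon bounds and schedules that react to the draws are outside their scope.

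## Appendix

### A. Proof of Lemma 1

*Proof.* Before iteration $t$, the expected number of admitted but undrawn samples is $m_t-V_{t-1}$. This gives the formula for $p_t$. Also, $p_{t+1}\ge1-V_t/m_t=(1-1/m_t)p_t$, which proves (a).

For $s<k<t$, we have $p_k\le1-V_{k-1}/m_t$. Hence

$$m_t-V_k\ge(1-1/m_t)(m_t-V_{k-1}),$$

with equality if $m_k=m_t$. Iterating proves (b).

For (c), put $p=1/(1+\rho)$ and $D_t=V_t-pt$. Then

$$D_t=(1-1/m_t)D_{t-1}+1-p-p(t-1)/m_t=(1-1/m_t)D_{t-1}+o(1).$$

So $D_t=o(t)$, and (a) gives $p_t\to1-p\rho=p$. □

### B. Proof of Lemma 2

*Proof.* At iteration $t$, put $h_j=z_j+\delta_j/\lambda$, and let $\bar h$ be the average over $j\le m_t$. The update (1) becomes

$$w_t=(1-a_t)w_{t-1}+a_t\bar z_{m_t}+a_t\zeta_t,\qquad \zeta_t=h_{i_t}-\bar h.$$

Let $\mathcal F_t$ be generated by all the data and by $i_1,\dots,i_t$. Then $E[\zeta_t\mid\mathcal F_{t-1}]=0$. With $X=\sum_tb_t\bar z_{m_t}$, orthogonality gives

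$$Ew_T^2=\Pi_0^2w_0^2+EX^2+\sum_tb_t^2E\zeta_t^2.$$

Now $E\zeta_t^2$ is the expected empirical variance of $h_1,\dots,h_{m_t}$. Condition on the earlier draws and on the samples they selected. For the $U$ undrawn samples, the values $h_j=z_j$ are independent with variance 1. All other $h_j$ are fixed. The conditional mean of the empirical variance is therefore at least $U(1-1/m_t)/m_t$. Hence $E\zeta_t^2\ge q_t$.

Since $E\bar z_m\bar z_n=1/\max\{m,n\}$ and all coefficients are nonnegative,

$$EX^2\le E(\Pi_0z_1+X)^2=\Pi_0^2+\sum_t\frac{\Pi_t^2-\Pi_{t-1}^2}{m_t}.\tag{8}$$

By Cauchy–Schwarz, the middle expression is at most $(1+w_0^{-2})(\Pi_0^2w_0^2+EX^2)$. Comparing with (4) proves the first claim. The second follows because (2) allows arbitrarily large $w_0$. □

### C. Proof of Lemma 3

*Proof.* Fix a problem and translate it so that $w^*=0$. All constants and $o(\cdot)$ terms below depend only on the problem and the regularity constants. In particular, they are uniform over deadlines.

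*Step 1: Decomposition.* Put $D_j(w)=\nabla f_j(w)-\xi_j$. Just before iteration $t$, set $(h_j,\phi_j)=(\xi_j,0)$ if sample $j$ is undrawn. Otherwise set $h_j=0$ and let $\phi_j$ be the point where $\delta_j$ was evaluated. In both cases $\delta_j=\xi_j-h_j+D_j(\phi_j)$. With bars denoting averages over $j\le m_t$,

$$w_t=w_{t-1}-\eta_t\big(\bar D(w_{t-1})+\bar\xi_{m_t}+\zeta_t+\nu_t\big).$$

Here $\zeta_t=h_{i_t}-\bar h$, and $\nu_t$ is $D_{i_t}(w_{t-1})-D_{i_t}(\phi_{i_t})$ minus its average over the index. Both have mean zero given $\mathcal F_{t-1}$. Different stored gradients were evaluated in different iterations, so

$$E\|\nu_t\|^2\le2\kappa^2\Big(E\|w_{t-1}\|^2+\frac1{m_t}\sum_{s<t}E\|w_s\|^2\Big).\tag{9}$$

*Step 2: The linear process.* Let $y_0=0$ and $y_t=y_{t-1}-\eta_t(Hy_{t-1}+\bar\xi_{m_t}+\zeta_t)$. Work in an eigenbasis of $H$, with eigenvalues $\lambda_k$. Coordinate $k$ of $\zeta_t$ has variance exactly $\Sigma_{kk}q_t$. Orthogonality and the computation in (8) give

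$$\tfrac12E\,y_T^\top Hy_T\le\sum_k\frac{\Sigma_{kk}}{2\lambda_k}\mathcal E_T(\lambda_k)\le\beta\max_k\mathcal E_T(\lambda_k).\tag{10}$$

Burkholder's inequality [16] and Minkowski's inequality give $\|\sum_sM_s\|_{L^4}^2\le C\sum_s\|M_s\|_{L^4}^2$ for martingale differences $M_s$ in $\mathbb R^d$. In particular, $\|\bar\xi_{m_s}\|_{L^4}=O(s^{-1/2})$. Also $\|\zeta_s\|_{L^4}\le2\|\xi_1\|_{L^4}$. By regularity, the matrix multiplying $\bar\xi_{m_s}+\zeta_s$ in $y_t$ has norm at most $Cs^{-1}(s/t)^\gamma$. Therefore

$$\|y_t\|_{L^4}\le C\sum_{s\le t}s^{-3/2}(s/t)^\gamma+C\Big(\sum_{s\le t}s^{-2}(s/t)^{2\gamma}\Big)^{1/2}=O(t^{-1/2}).$$

Put $R_t=\bar D(y_{t-1})-Hy_{t-1}$. Then $\|R_t\|\le\omega_t\|y_{t-1}\|$, where

$$\omega_t=\sup_{\|v\|\le\|y_{t-1}\|}\|\nabla\bar D(v)-H\|\le\kappa.$$

For every $\varepsilon>0$,

$$E\omega_t\le\kappa\Pr(\|y_{t-1}\|>\varepsilon)+E\sup_{\|v\|\le\varepsilon}\|\nabla^2f_1(v)-\nabla^2f_1(0)\|+E\|\nabla\bar D(0)-H\|.$$

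The first and third terms vanish as $t\to\infty$. The second vanishes as $\varepsilon\to0$, by dominated convergence. Hence $\omega_t\to0$ in $L^4$, and $E\|R_t\|^2=o(1/t)$.

*Step 3: The difference.* Put $n_t=E\|w_t-y_t\|^2$. The map $w\mapsto w-\eta_t\bar D(w)$ is $(1-\eta_t)$-Lipschitz, so

$$n_t\le E\big((1-\eta_t)\|w_{t-1}-y_{t-1}\|+\eta_t\|R_t\|\big)^2+\eta_t^2E\|\nu_t\|^2.$$

Choose $\varepsilon\in(0,1)$ with $\theta=(2-\varepsilon)\gamma>1$. Young's inequality gives

$$n_t\le e^{-(2-\varepsilon)\eta_t}n_{t-1}+Cg_t/t^2,\qquad g_t=tE\|R_t\|^2+E\|\nu_t\|^2.$$

By (9), $g_t\le C(1+\max_{s<t}n_s)$. So $1+\max_{s\le t}n_s$ grows by a factor of at most $1+C/t^2$ per iteration, and $g_t$ is bounded. Unrolling now gives

$$n_t\le Ct^{-\theta}\Big(1+\sum_{s\le t}s^{\theta-2}g_s\Big)=O(1/t).$$

Thus $E\|w_t\|^2=O(1/t)$, and (9) yields $g_t\to0$. The same display then gives $n_t=o(1/t)$.

Finally, $F(w_T)\le F(y_T)+\kappa\|y_T\|\|w_T-y_T\|+\frac\kappa2\|w_T-y_T\|^2$, and the last two terms have expectation $o(1/T)$. The Hessian of $F$ is bounded and continuous, so the $L^4$ bound gives

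$$E[F(y_T)-F(0)]=\tfrac12E\,y_T^\top Hy_T+o(1/T).$$

By (10), $\Gamma\le\hat\Gamma$. Lemma 2 gives the reverse inequality. □

### D. Proof of Proposition 1

*Proof.* On a first draw, $w_t$ equals $\lambda\eta z_{i_t}$ plus a quantity determined by the earlier draws and their samples. Hence $Ew_t^2\ge(\lambda\eta)^2p_t$, and Lemma 1(c) proves the first claim. This argument does not depend on how often $A$ is refreshed.

Suppose that $Ew_t^2=o(t^{-1/2})$. By Lemma 2 and (5), both $1/m_t$ and $p_t$ are $o(t^{-1/2})$. Then $V_t=o(\sqrt t)$, so $p_t=1-V_{t-1}/m_t\to1$, a contradiction. □

### E. Proof of Theorem 1

*Proof. Upper bound.* Put $Y_*=\Gamma_\rho-\rho$. By (6), $Y_*$ is the positive root of $Y^2=pK(Y+\rho)$. Checking their sum and product shows that $c$ and $\kappa c$ are the roots of

$$px^2-2Y_*x+\rho+Y_*.$$

This polynomial is positive for $x\le1/2$. Hence $c>1/2$, and the schedule is regular.

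Put $x=\lambda c$. By Lemma 1(c), for large $t$ the recursion (3) reads

$$\mathcal E_t=(1-x/t)^2\mathcal E_{t-1}+(2x\rho+px^2+o(1))/t^2.$$

We unroll it as in Chung [15], using $\prod_{s<k\le t}(1-x/k)^2=(1+O(1/s))(s/t)^{2x}$. This gives

$$t\mathcal E_t\to\frac{2x\rho+px^2}{2x-1}=\rho+\frac{\rho+px^2}{2x-1}.\tag{11}$$

Since $x$ lies between the two roots, the limit is at most $\rho+Y_*$. Lemma 3 gives $\Gamma\le\Gamma_\rho$.

*Lower bound.* Take arbitrary step sizes with $\hat\Gamma<\infty$, and any $Y>\hat\Gamma-\rho$. For $\lambda\in\{1,\kappa\}$, put

$$X_t=\mathcal E_t-\frac\rho{t+\rho},\qquad g_t=\frac{(1-a_t)^2\rho}{(t+\rho)(t-1+\rho)}+a_t^2q_t.$$

Since $1/m_t\ge\rho/(t+\rho)$, we have $X_0=0$ and $X_t\ge(1-a_t)^2X_{t-1}+g_t$. So $X_t>0$ for large $t$, and $0\le\limsup tX_t<Y$. As $q_t\to p$, it follows that $a_t\to0$ and $g_t=(1+o(1))(\rho/t^2+pa_t^2)$.

Now take logarithms in

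$$(1-a_t)^2X_{t-1}\le X_t-g_t\le X_te^{-g_t/X_t},$$

using $\ln(1-a)\ge-a-a^2$ for $0\le a\le1/2$. The term $a_t^2$ is $o(ta_t^2)$, so the strict inequality $\limsup tX_t<Y$ absorbs it. With $c_t=t\eta_t$, we obtain for large $t$

$$\ln\frac{tX_t}{(t-1)X_{t-1}}\ge\frac1t\Big(1-2\lambda c_t+\frac{\rho+p\lambda^2c_t^2}Y\Big).$$

Multiply this inequality for $\lambda=1$ by $\kappa$, and add the one for $\lambda=\kappa$. Minimizing over $c_t$, the right side is

$$\frac{(1+\kappa)(Y+\rho)-4\kappa Yc_t+p\kappa(1+\kappa)c_t^2}{tY}\ \ge\ \frac{1+\kappa}{tY}\Big(Y+\rho-\frac{Y^2}{pK}\Big).$$

The left side telescopes, and its partial sums are bounded above. Since $\sum1/t=\infty$, we must have $Y^2\ge pK(Y+\rho)$, that is, $Y\ge Y_*$. Hence $\Gamma\ge\hat\Gamma\ge\Gamma_\rho$. For SGD, the same proof applies with $X_t=\mathcal E_t$ and $g_t=a_t^2$.

*Asymptotics.* Equation (6) gives $\Gamma_2\sim K/3\sim\kappa/12$. Since $K\ge1$, it also gives $\Gamma_\rho\ge1+\rho$. By the AM–GM inequality,

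$$K\Gamma_\rho=(1+\rho)(\Gamma_\rho-\rho)^2\le\tfrac4{27}(1+\Gamma_\rho)^3.$$

For large $\kappa$, therefore, $\Gamma_\rho\ge G$, where $G>2$ solves $4(1+G)^3=27KG$. Equality holds at $\rho=(G-2)/3$. Finally, $G\sim\sqrt{27K/4}\sim\frac{3\sqrt3}4\sqrt\kappa$. □

### F. Proof of Theorem 2

*Proof. Upper bound.* Stage $k$ ends at iteration $(\ell+1)(2^{k+1}-1)$. For large $k$, its step sizes sum to $J>\ln2$. So the schedule is regular with $\gamma=1$.

In the third part of stage $k$, Lemma 1(b) gives $p_t\le e^{-\ell}\le1/(\kappa J^2)$. By (3), $\mathcal E_t$ is a convex combination of $\mathcal E_{t-1}$, with weight $(1-a_t)^2$, and

$$\frac1{m_t}+\frac{a_tq_t}{2-a_t}\le(1+1/J)2^{-k}.$$

In the second part, $\mathcal E_t$ is constant. Let $e_k$ be its value at the end of stage $k$. For large $k$,

$$e_k\le e^{-2J}e_{k-1}+(1+1/J)2^{-k},$$

so $\limsup_k2^ke_k\le(1+1/J)/(1-2e^{-2J})$. Throughout stage $k$, we have $\mathcal E_t\le\max\{e_{k-1},(1+1/J)2^{-k}\}$ and $t\le(\ell+1)2^{k+1}$. By Lemma 3,

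$$\Gamma\le4(\ell+1)\frac{1+1/J}{1-2e^{-2J}}=(4+o(1))\ln\kappa.\tag{12}$$

*Lower bound.* Fix $c\in(0,4)$, put $P=c\ln\kappa$, and suppose that $\hat\Gamma<P$. We derive a contradiction for large $\kappa$. Here $o(1)$ refers to $\kappa\to\infty$, uniformly over all sufficiently late iterations.

For large $t$, both $\mathcal E_t(1)$ and $\mathcal E_t(\kappa)$ are at most $P/t$. By (5), $m_t\ge t/P$. Put $\varepsilon=P^2/\kappa$. Call iteration $t$ *quiet* if $p_t\le\varepsilon$, and *noisy* otherwise.

*Step 1: Noisy iterations have small total step size.* Let $s$ be large, let $n=\lfloor s/(2P)\rfloor$, and let $t\in(s,2s]$ be noisy. By Lemma 1(a), $p_k\ge\varepsilon(1-P/s)^n\ge\varepsilon/2$ for $t\le k<t+n$.

Take $\lambda=\kappa$, and let $S$ be the sum of $a_k$ over this interval. Summing the second inequality of (5) and using Cauchy–Schwarz,

$$\frac{\varepsilon S^2}{2n}\le\sum_ka_k^2p_k\le\mathcal E_{t+n-1}+2\sum_ka_k\mathcal E_{k-1}\le(1+2S)\frac Ps.$$

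So $\varepsilon S^2\le1+2S$, which implies $S\le3/\varepsilon$. At most $3P$ such intervals cover the noisy iterations in $(s,2s]$. The step sizes of those iterations therefore sum to at most $9P/(\kappa\varepsilon)=9/P$.

*Step 2: Quiet iterations must recur.* Suppose that all iterations in $(s,T]$ are noisy. Apply Step 1 to dyadic blocks, and use the first inequality of (5) with $\lambda=1$. This gives

$$T(1-9/P)^{2\lceil\log_2(T/s)\rceil}\le Pm_s.\tag{13}$$

The left side is unbounded in $T$, so there are infinitely many quiet iterations.

If $s$ is quiet, then $m_s=V_{s-1}/(1-p_s)\le2s$. For $T\le\lceil4Ps\rceil$, the power in (13) is $1-o(1)$. Thus (13) fails at $T=\lceil4Ps\rceil$, and the next quiet iteration $s'$ occurs by then. Applying (13) with $T=s'-1$ gives

$$s'\le(1+o(1))Pm_s.\tag{14}$$

*Step 3: Becoming quiet takes time.* Let $t_0$ be a late quiet iteration. Let $t_{k+1}$ be the first quiet iteration at which the set size exceeds $(1+1/P)m_{t_k}$. Applying (14) to the quiet iteration just before $t_{k+1}$ gives

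$$t_{k+1}\le(1+o(1))Pm_{t_k}.$$

On the other hand, Lemma 1(b) and $V_{t_{k-1}}\le m_{t_{k-1}}$ give

$$\frac{P^2}\kappa\ge p_{t_k}\ge\frac1{P+1}\exp\Big(-\frac{t_k-t_{k-1}}{m_{t_k}-1}\Big).$$

Hence $t_k-t_{k-1}\ge(1-o(1))m_{t_k}\ln\kappa$.

For large $\kappa$, these bounds imply $t_{k+1}\le c'(t_k-t_{k-1})$ with $c'=(c+4)/2<4$. The ratios $x_k=t_{k+1}/t_k$ then satisfy

$$x_k\le c'(1-1/x_{k-1})\le(c'/4)x_{k-1}.$$

They tend to zero, although each exceeds 1. This contradiction and Lemma 2 finish the proof. □

### G. Proof of Theorem 3

*Proof. Upper bound.* The policy is regular with $\gamma=1$. So in (4), $T\Pi_0^2\to0$ and $Tb_t$ is uniformly bounded. The middle term of (4) is at most $r/T$. By Lemma 1(b), $q_t=(1-1/\lceil T/r\rceil)^t$. Dominated convergence gives

$$T\sum_tb_t^2q_t\to\int_0^1\lambda^2u'(s)^2e^{-2\lambda u(s)}e^{-rs}\,ds.$$

By (7), the integral over $(0,\frac12]$ is at most $\frac{2\lambda^2}{2\lambda-1}e^{-2\lambda J}\le1/J$. On $(\frac12,1]$, we have $-u'=4e^{rs}(u+1/(\kappa J))$. The integral over this interval is therefore at most

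$$\int_0^\infty4\lambda^2\Big(u+\frac1{\kappa J}\Big)e^{-2\lambda u}\,du\le1+\frac2J.$$

Lemma 3 now gives

$$\Gamma\le r+1+3/J.\tag{15}$$

The definition of $r$ implies $e^r/r=(1+o(1))J/4$. Hence $r=\ln J+\ln\ln J-\ln4+o(1)$, as required.

*Lower bound.* Let $\kappa$ be large. If $\hat\Gamma\ge2\ln J$, there is nothing to prove. Otherwise take any $P\in(\hat\Gamma,2\ln J]$. Put $N=\lceil J^2\rceil$, $\Delta=J/N$, and $\lambda_j=e^{j\Delta}$ for $0\le j\le N$. For large $T$, we have $T\mathcal E_T(\lambda_j)\le P$ for all $j$. We write $o_T(1)$ for terms that vanish as $T\to\infty$ with $\kappa$ fixed.

*Step 1: The final steps are small.* Put $u_t=\sum_{t<k\le T}\eta_k$, and let $\tau\ge0$ be the first index with $u_\tau\le1/J$. For $\lambda=1$ and $t\ge\tau$, we have $\Pi_t\ge1-u_t\ge1/2$. Since $\Pi_0^2\le P/T$, it follows that $\tau\ge1$.

By (5), $r_t:=T/m_t\le4P$ for $t\ge\tau$. With $s_t=t/T$, Lemma 1(b) gives, uniformly in $t\ge\tau$,

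$$q_t\ge(1-1/m_t)^t=(1-o_T(1))e^{-s_tr_t}\ge(1-o_T(1))e^{-4P}.$$

The last term of (4) at $\lambda=1$ now shows that $\sum_{t\ge\tau}\eta_t^2=o_T(1)$. Hence, uniformly in $t\ge\tau$ and $\lambda\in[1,\kappa]$,

$$\Pi_t=(1+o_T(1))e^{-\lambda u_t},\qquad \Pi_t^2-\Pi_{t-1}^2=(2+o_T(1))\lambda\eta_te^{-2\lambda u_t}.$$

*Step 2: Averaging over curvatures.* Let $W=\{t:J/\kappa\le u_t\le1/J\}$, and put $v_t=\eta_t/u_t$ for $t\in W$. Since the steps from $\tau$ onward are uniformly small, a Riemann sum gives

$$\sum_{t\in W}v_t=\int_{J/\kappa}^{1/J}\frac{du}u+o_T(1)=J-2\ln J+o_T(1).\tag{16}$$

Define $g_1(x)=2xe^{-2x}$ and $g_2(x)=4x^2e^{-2x}$. By (4) and Step 1, for every $j$,

$$(1+o_T(1))P\ge\sum_{t\in W}\Big(v_tr_t\,g_1(\lambda_ju_t)+\frac T4v_t^2e^{-s_tr_t}g_2(\lambda_ju_t)\Big).$$

Both functions have bounded variation and satisfy $\int_0^\infty g_k(x)\,dx/x=1$. For $t\in W$, the interval $[u_t,\kappa u_t]$ contains $[1/J,J]$. Therefore

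$$\Delta\sum_jg_k(\lambda_ju_t)\ge\int_{1/J}^Jg_k(x)\frac{dx}x-O(\Delta)=1-O(1/J),$$

with absolute constants. Summing over $j$ gives, for large $T$,

$$(1+O(1/J))PJ\ge\sum_{t\in W}\Big(v_tr_t+\frac T4v_t^2e^{-s_tr_t}\Big).\tag{17}$$

*Step 3: Bounding each iteration.* Put $Q=\ln J+\ln\ln J+2-\ln4$. Completing the square in $v_t$ shows that each summand of (17) is at least $Qv_t-\psi(s_t)/T$, where

$$\psi(s)=\max_{0\le x\le Q}(Q-x)^2e^{sx}\le\min\{Q^2e^{sQ},\ 4s^{-2}e^{sQ-2}\}.$$

Use the first bound on $[0,\frac12]$ and the second on $[\frac12,1]$. As $\kappa\to\infty$, this gives

$$\int_0^1\psi(s)\,ds\le(1+o(1))\frac{4e^{Q-2}}Q=(1+o(1))J.$$

Letting $T\to\infty$ in (16) and (17), we obtain

$$(1+O(1/J))PJ\ge Q(J-2\ln J)-(1+o(1))J.$$

Since $P$ and $Q$ are $O(\ln J)$, this implies $P\ge Q-1-o(1)$, with an error term that does not depend on the policy. Letting $P$ decrease to $\hat\Gamma$ and applying Lemma 2 completes the proof. □

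### H. Proof of Proposition 2

*Proof.* Regard the odd iterations as having step size zero. The schedule is then regular with $\gamma=c$. Every admitted sample has a stored gradient before it can be drawn, and different stored gradients still come from different iterations. The upper-bound argument of Appendix C therefore applies with $h_j=0$, so that $\zeta_t=0$ and $q_t=0$. With $x=\lambda c$, the computation in (11), indexed by $k$, gives $k\mathcal E_{2k}\to2x/(2x-1)\le2c/(2c-1)$. Since $\mathcal E_{2k+1}=\mathcal E_{2k}$, the claim follows. □
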